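# LOCAL MINIMA OF AN ℓ1 CRITERION BY STEREOGRAPHIC PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the characterization, due to Jaillet, Gribonval, Plumbley and Zayyani, of the local minima of $\|Y^Tw\|_1$ on the unit sphere of $\mathbb R^d$. Rather than expanding the criterion around the candidate vector, we send that vector to infinity by stereographic projection. Necessity and sufficiency then follow from one exact identity. The characterization holds unless $Y^Tw=0$ and $\operatorname{rank}Y\le d-2$, a degenerate case in which we show that it is false. The proof also gives a geometric meaning to the condition: it says that an explicit polyhedron is bounded.

***Index Terms***— Dictionary learning, ℓ1 criterion, local minima, stereographic projection

## 1. INTRODUCTION

A hyperplane containing many vectors of a data set can be sought by minimizing the sum of the distances from the data to the hyperplane. This nonconvex problem arises in orthogonal regression and robust subspace recovery (see e.g. [2], [3]). Jaillet, Gribonval, Plumbley and Zayyani applied it to dictionary learning, and characterized its local minima by a strict inequality [1, Theorem 1]. In this paper, we prove their characterization without derivatives or perturbation expansions, and we identify the one degenerate case that must be excluded from it.

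Section 1.1 fixes the notation and Section 1.2 recalls the projection. Section 2 contains the proof, its comparison with earlier arguments and its geometric meaning. Three small examples are given in Section 3.

### 1.1. Setting and notation

Let $Y$ be any real $d\times N$ matrix, $d\ge2$, with columns $y_n$. The criterion is

$$C(u)=\|Y^Tu\|_1=\sum_{n=1}^N|y_n^Tu|.$$

Minima are always taken on the unit sphere $S=\{u\in\mathbb R^d:\|u\|_2=1\}$.

Fix $w\in S$. As in [1], the matrix $Y_\Lambda$ collects the columns indexed by $\Lambda=\{n:y_n^Tw\ne0\}$, the matrix $Y_{\bar\Lambda}$ collects the others, and

$$a=Y_\Lambda\operatorname{sign}(Y_\Lambda^Tw),\qquad B=Y_{\bar\Lambda}^T.$$

Empty sums are zero. By construction, $Bw=0$. The condition of [1] is

$$|a^Tw'|<\|Bw'\|_1\qquad\text{for all nonzero }w'\perp w.\tag{1}$$

Since $w'$ can be replaced by $-w'$, removing the absolute value gives an equivalent condition.

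### 1.2. Projection definition

For $u\in S\setminus\{w\}$, the ray from $w$ through $u$ meets the hyperplane $w^\perp$ at

$$x=w+t(u-w),\qquad t=\frac1{1-w^Tu}>0.\tag{2}$$

This is the classical stereographic projection from $w$. Conversely, for $x\perp w$ we have $\|w+s(x-w)\|_2^2=1-2s+s^2\|x-w\|_2^2$. The line through $w$ and $x$ therefore meets $S\setminus\{w\}$ only at $s=2/\|x-w\|_2^2$. So $u\mapsto x$ is a bijection from $S\setminus\{w\}$ onto $w^\perp$, and

$$\|u-w\|_2\,\|x-w\|_2=2.\tag{3}$$

In particular, $u\to w$ if and only if $\|x\|_2\to\infty$.

We use this projection to answer two questions:

(a) Why does (1) characterize local minima?

(b) What does (1) mean geometrically?

## 2. STUDY OF LOCAL MINIMA

### 2.1. Proof of the characterization

**Theorem 1.** *Let $w\in S$.*

*(i) If $C(w)>0$, then $w$ is a local minimum of $C$ if and only if (1) holds, and the minimum is then strict.*

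*(ii) If $C(w)=0$, then $w$ is a global minimum. It is a strict local minimum if and only if (1) holds, which happens if and only if $\operatorname{rank}Y=d-1$.*

*Proof.* (i) Put $g(u)=a^Tu+\|Bu\|_1$, so that (1) says that $g>0$ on $w^\perp\setminus\{0\}$. Near $w$ we have $C=g$, because the numbers $y_n^Tu$, $n\in\Lambda$, keep their signs. Since $Bw=0$, the projection (2) satisfies $Bx=tBu$, and so

$$g(x)-g(w)=t\,\big(g(u)-g(w)\big).\tag{4}$$

Hence $w$ is a local minimum if and only if

$$g(x)\ge C(w)\qquad\text{for all }x\perp w\text{ of sufficiently large norm},\tag{5}$$

and a strict one if and only if (5) holds with strict inequality.

If (5) holds and $w'\perp w$ is nonzero, then $s\,g(w')=g(sw')\ge C(w)>0$ for large $s$, which gives (1). If (1) holds, the continuous function $g$ has a minimum $m>0$ on the unit sphere of $w^\perp$. Then $g(x)\ge m\|x\|_2$ on $w^\perp$, which gives (5) with strict inequality.

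(ii) As $C\ge0$, the global minima are the unit vectors of $\ker Y^T$, and $w$ is isolated among them exactly when $\ker Y^T=\mathbb Rw$, that is, when $\operatorname{rank}Y=d-1$. Since $a=0$ and $B=Y^T$, condition (1) also says that $\ker Y^T=\mathbb Rw$. ∎

This settles question (a). Condition (1) characterizes strict local minima for all data. It characterizes local minima, as stated in [1], except when $C(w)=0$ and $\operatorname{rank}Y\le d-2$. That exception is not mentioned in [1], but it cannot be removed: by (ii), $w$ is then a minimum and (1) fails. It never occurs when the data span $\mathbb R^d$ or a hyperplane.

The argument can be compared with the one in [1], from which we borrow the observation that $C=g$ near $w$. There it takes the form of an expansion of $C(w+\epsilon w')$ for a unit vector $w'\perp w$. The point $w+\epsilon w'$ is not on the sphere, however. To conclude along that route, one must divide by $\sqrt{1+\epsilon^2}$ and weigh the resulting second-order loss against the first-order term, uniformly in $w'$. One must also use that loss to rule out equality in (1). These steps are left implicit in [1]. Identity (4) makes them unnecessary, since the curvature of the sphere survives only as the constant $C(w)$ in (5). The inequality in (1) is strict because this constant is positive.

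Closely related conditions appear in [4, Theorems 3.1 and 3.2], which give a non-strict necessary condition and a strict sufficient condition for a criterion on whole dictionaries. For sums of distances to a subspace of any dimension, [5, Theorem 2.1] obtains local conditions by differentiating along geodesics. For the same sums, [6, Theorem 6.3] characterizes strict local minima under an assumption on the data lying in the subspace. Using stereographic projection to turn a problem about spheres into one about polyhedra is a classical device, familiar from the construction of Voronoi diagrams [7]. We know of no earlier use of it for the present characterization.

### 2.2. Geometric meaning

Question (b) is left for further work in [1]. For the criterion of [4], Section IV of that paper obtains an interpretation by duality, in terms of projected hypercubes. Here one can be read directly from (4). Consider

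$$P=\{x\perp w:\ a^Tx+\|Bx\|_1\le C(w)\}.$$

This set is a convex polyhedron, because $g$ is a maximum of finitely many linear forms.

**Corollary 1.** *The vector $w$ is a strict local minimum of $C$ if and only if $P$ is bounded. If $\|x\|_2\le R$ for all $x\in P$, then $C(u)>C(w)$ for every $u\in S$ such that*

$$0<\|u-w\|_2<\frac{2}{\sqrt{1+R^2}}.\tag{6}$$

*Proof.* Identity (4) and the equality $C=g$ near $w$ hold whether or not $C(w)=0$. By (4), the set $P$ is the projection of $\{u\in S\setminus\{w\}:g(u)\le C(w)\}$. With (3), this gives the first claim.

Under (6), identity (3) gives $1+\|x\|_2^2>1+R^2$. Thus $x\notin P$, and $g(u)>C(w)$. Finally $C\ge g$ everywhere, since $|y_n^Tu|\ge\operatorname{sign}(y_n^Tw)\,y_n^Tu$ for each $n\in\Lambda$. ∎

## 3. EXAMPLES

We write $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$.

**A strict minimum.** Take $Y=I_2$ and $w=e_1$. Then $P$ is the segment $[-e_2,e_2]$, so $w$ is a strict local minimum and (6) gives the radius $\sqrt2$. This radius cannot be increased, since $C(e_2)=C(e_1)$.

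**Equality in the condition.** Take $Y=I_2$ and $w=(e_1+e_2)/\sqrt2$. Both sides of (1) vanish, and $P$ is the whole line $w^\perp$. The criterion is constant near $w$ along the tangent line, yet $w$ is a strict local maximum on the circle. The tangent expansion alone thus does not explain why equality must be excluded.

**The degenerate case.** Take $d=3$, a single data vector $y_1=e_1$, and $w=e_3$. Then $w$ is a global minimum, while (1) reads $0<0$ for $w'=e_2$.

## 4. CONCLUSION

We proved the characterization of [1] in every case in which it is true, that is, unless $Y^Tw=0$ and $\operatorname{rank}Y\le d-2$. The proof rests on one fact: the function $g$, which agrees with the criterion near $w$, is affine along each ray issued from $w$. Following these rays to $w^\perp$ turns strict local minimality on the sphere into the boundedness of a polyhedron. The size of that polyhedron gives an explicit neighborhood on which $w$ is the unique minimum.
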